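# Cross-Weighted Risk Invariance: Domain Generalization without Invariant Feature Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted risk invariance (WRI; Wong et al., 2024) corrects for covariate shift in the invariant features by weighting with the densities of those features. These densities are unknown until the learning problem has been solved. We ask whether valid weights can be computed from the raw inputs before any predictor is trained, and what all such weights are. We show that they exist once weights may depend on the label: geometric means of class-conditional densities, taken across both environments and labels, cancel the shift exactly under any injective mixing of the features. Under a richness condition, these *cross weights* generate every bounded constraint of this kind. The constraints are linear in the predictor, so learning becomes convex. In the linear model of Wong et al., they remove all spurious features using two generic environments, where the true invariant feature densities can fail. Over all measurable classifiers, they give a convex program whose success condition is, under rich shift, necessary for any method. The weights are themselves learned by convex risk minimization, with bias controlled by the excess risk.

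## 1 Introduction

A model trained in a few environments can rely on correlations that do not survive deployment. Invariant learning tries to prevent this by using only features $X_{\rm inv}$ whose relationship to the label, $Y\mid X_{\rm inv}$, is the same everywhere (Arjovsky et al., 2019). The task is harder when the distribution of $X_{\rm inv}$ also changes. Under this *invariant covariate shift*, even the correct predictor can have different risks in different environments.

Wong et al. (2024) restore equality of risks by reweighting the environments to a common distribution of $X_{\rm inv}$. They point out that importance weighting on the whole input does not work, and argue that the weights must account for the density of $X_{\rm inv}$. This makes the method circular. Its theory takes the weights from an oracle, and its algorithm alternates between weights and features without a convergence guarantee.

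We ask whether the weights need to know the invariant features at all. They do not. With binary labels and two environments $i,j$, give an example $(x,y)$ from environment $i$ the weight
$$
\sqrt{\frac{p_j(x\mid -y)}{p_i(x\mid y)}},
$$
do the same with $i$ and $j$ exchanged, and normalize within each class of each environment. The two weighted environments then have exactly the same law of $(X_{\rm inv},Y)$, while their spurious correlations point in opposite directions.

We develop this observation into four results.

- We construct a family of weights from raw inputs that is valid throughout the causal model of Wong et al., given positive densities (Prop. 1). Under rich shift, the family is complete (Thm. 1).
- In their linear model, we reduce the requirement from more than $d_{\rm spu}$ environments with oracle weights to two environments with no oracle (Thm. 2).
- For unrestricted classifiers and arbitrary mixing, we give a convex program that recovers the invariant predictor, together with a matching impossibility result (Thm. 3).
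- We bound the error of the constraints when the weights are learned from data (Thm. 4).

All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Domain generalization

We observe the laws $P_1,\dots,P_k$ of $(X,Y)$ in $k\ge2$ environments. All spaces are standard Borel. The label set $\mathcal Y$ is either a finite subset of $\mathbb R$ or $\mathbb R$ itself. The risk of a predictor in environment $e$ is $\mathcal R^e(f)=\mathbb E_e\,\ell(f(X),Y)$.

### 2.2 The causal model

We use the causal prediction coupling of Wong et al., and abbreviate $U=X_{\rm inv}$ and $S=X_{\rm spu}$.

**Assumption 1.** There are measurable functions $U,S$ of $X$ that together determine $X$ almost surely, and such that $(U,Y,S)$ has density
$$
p_e(u)\,\pi(y\mid u)\,\kappa_e(s\mid y) \tag{1}
$$
under $P_e$, with respect to a fixed product measure. All three factors are positive. If $\mathcal Y=\mathbb R$, then $\pi$, $\kappa_e$ and the label densities $P_e(y)$ are continuous in $y$.

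We call such a pair $(U,S)$ a *decomposition*. The same observed laws may have many decompositions. A function of $X$ is *spurious-free* if it is almost surely a function of $U$, and the *invariant predictor* is the spurious-free predictor of least risk. A running example is the linear-Gaussian mechanism
$$
S\mid (Y=y,\,E=e)\ \sim\ \mathcal N(y\mu_e,\Sigma_e),\qquad \Sigma_e\succ0. \tag{2}
$$

### 2.3 Weighting without an oracle

WRI between environments $i$ and $j$ is the constraint
$$
\mathbb E_i[\alpha\,\ell(f(X),Y)]=\mathbb E_j[\beta\,\ell(f(X),Y)]. \tag{3}
$$
Wong et al. take $\alpha,\beta$ to be functions of $U$ with $\alpha p_i=\beta p_j$. Spurious-free predictors then satisfy (3) because the two weighted laws of $(U,Y)$ agree. We keep this requirement, but allow $\alpha$ and $\beta$ to be any functions of $(x,y)$.

For finite labels, the gap in (3) equals $\sum_y\int\ell(f(x),y)\,D_y(dx)$, where
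$$
D_y(dx)=\alpha(x,y)P_i(dx,y)-\beta(x,y)P_j(dx,y).
$$
The weighted laws of $(U,Y)$ agree exactly when each $D_y$ has zero $U$-marginal. It is convenient to work with these signed measures directly.

**Definition 1.** A *contrast* is a finite signed measure $D$ that is absolutely continuous with respect to the pooled law of $X$. It is *bounded* if its density is bounded. It is *oracle-free* if its $U$-marginal is zero for every decomposition $(U,S)$ of the observed laws.

A procedure that sees only $P_1,\dots,P_k$ cannot tell decompositions apart. If its weights are always valid, its contrasts must therefore be oracle-free.

## 3 Generalization from raw-input weights

### 3.1 Cross weighting

Call a pair $c=(e,y)$ a *cell*, and let $q_c$ be the density of $X$ given $E=e$ and $Y=y$. A *table* is a compactly supported probability distribution $a$ on cells. Its *margins* are its distributions of $e$ and of $y$. Each table defines a normalized geometric mean:
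$$
q^a(x)=\exp\int\log q_c(x)\,a(dc),\qquad Z_a=\int q^a,\qquad Q_a=q^a/Z_a.
$$
We also fix a label $y_0$ and collect the log odds ratios
$$
\Delta(x)=(\Delta_{e,y}(x))_{e,y},\qquad \Delta_{e,y}=\log\frac{q_{e,y}\,q_{1,y_0}}{q_{e,y_0}\,q_{1,y}}.
$$
Neither the measure $Q_a$ nor the function $\Delta$ depends on the dominating measure. Both are determined by the observed laws.

**Proposition 1.** *For every decomposition, $U$ and $S$ are independent under $Q_a$, the law of $U$ under $Q_a$ depends only on the margins of $a$, and $\Delta$ is a function of $S$. Hence, if $a,a'$ have equal margins and $\psi$ is bounded, then*
$$
D=\psi(\Delta)\,Q_a-\mathbb E_{Q_a}[\psi(\Delta)]\,Q_{a'} \tag{4}
$$
*is oracle-free.*

**Definition 2.** We call (4) a *cross contrast*. A bounded function $F$ of the input is *cross-invariant* if $\int F\,dD=0$ for every cross contrast.

Taking $\psi=1$ gives the constraint $\mathbb E_{Q_a}F=\mathbb E_{Q_{a'}}F$. Taking $a=a'$ says that $\mathbb E_{Q_a}[F\mid\Delta]$ is constant. Every spurious-free $F$ satisfies both whenever the expectations exist. Only class-conditional densities enter, so the constraints also survive arbitrary label shift.

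To recover the weights in the introduction, let $\mathcal Y=\{\pm1\}$ and take the two diagonals of a $2\times2$ table:
$$
Q^{+}\propto\sqrt{q_{i,+}\,q_{j,-}},\qquad Q^{-}\propto\sqrt{q_{i,-}\,q_{j,+}}.
$$
Weight class $y$ of environment $i$ to $Q^{y}$, and class $y$ of environment $j$ to $Q^{-y}$. For the logistic loss, $\ell(f,+)-\ell(f,-)=-f$, so the gap in (3) is $\mathbb E_{Q^-}f-\mathbb E_{Q^+}f$. With these weights, the risk plus the squared WRI gap is convex in $f$.

In ColoredMNIST, for example, color agrees with the label with probabilities $0.9$ and $0.8$. After cross weighting, these probabilities are $0.6$ and $0.4$. The digit distributions become identical, however much the digit frequencies differed before.

### 3.2 Finding all oracle-free weights

Could a more elaborate use of the observed laws produce further constraints? We show that it cannot when the invariant features vary richly enough.

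Let $\mathcal Y$ be finite. Write $c_0=(1,y_0)$, let $P_0$ be the law of $X$ in this cell, and let $\mathbb E_0$ be its expectation. Exactly $m=k+|\mathcal Y|-2$ other cells share an environment or a label with $c_0$. Let $M\in\mathbb R^m$ list $\log(q_c/q_{c_0})$ over those cells, and put $T=(M,\Delta)$. For every cell,
$$
\log(q_c/q_{c_0})=\langle t_c,M\rangle+\Delta_c. \tag{5}
$$
Here $t_{(e,y)}$ is the sum of the coordinate vectors indexed by $(e,y_0)$ and $(1,y)$, with the vector for $c_0$ taken to be zero. The convex hull $\mathcal K$ of the $t_c$ is a product of two simplices. It contains $0$ and has nonempty interior.

By (1), $M=A(U)+B(S)$, where $B_{(e,y)}(s)=\log[\kappa_e(s\mid y)/\kappa_1(s\mid y_0)]$.

**Assumption 2 (Rich shift).** Under $P_0$:

(i) $A(U)$ has an almost everywhere positive Lebesgue density on $\mathbb R^m$.

(ii) The conditional law of $X$ given $T$ has no atoms.

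(iii) For each $\delta$ in a set of positive probability, there are a constant $C$ and a neighborhood $\mathcal O$ of $\mathcal K$ such that
$$
\Lambda_\delta(\zeta)=\mathbb E_0[e^{\langle\zeta,B\rangle}\mid\Delta=\delta]
$$
converges absolutely and satisfies $|\Lambda_\delta(\zeta)|\ge e^{-C(1+|\zeta|^2)}$ whenever $\operatorname{Re}\zeta\in\mathcal O$.

Part (i) lets the invariant likelihood ratios vary freely, and part (ii) leaves some continuous noise in the input. Part (iii) permits deconvolution of the spurious term. It holds for every choice of parameters in (2), and whenever $\Delta$ determines $S$. Lemma 2 verifies all three parts for a Gaussian-logistic model.

**Theorem 1.** *Let $\mathcal Y$ be finite and let Assumptions 1 and 2 hold. A bounded contrast is oracle-free if and only if it is a total variation limit of finite linear combinations of cross contrasts.*

In particular, suppose the losses $\ell(f(\cdot),y)$ are bounded and cross-invariant. Then $f$ satisfies (3) for all bounded oracle-free weights, however they were computed.

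### 3.3 Recovering the invariant predictor

**Linear predictors.** Let $k=2$, let $S\in\mathbb R^{d_{\rm spu}}$ follow (2), and let $X$ be an injective linear function of $(U,S)$. Write $w^\top X=w_{\rm inv}^\top U+w_{\rm spu}^\top S$. Beyond Assumption 1, we require only that $\pi$ be bounded and that $(U,Y)$ have finite second moments. The invariant features may be non-Gaussian, and the label noise may be heteroskedastic.

Fix two compactly supported label distributions $\lambda_1,\lambda_2$ with different means. For $\tau\in(0,1)$, let $a_\tau$ be the table that picks $e=1$ with probability $\tau$, picks $e=2$ otherwise, and then draws $y\sim\lambda_e$. Let $\bar a_\tau$ be the product of its margins. Define
$$
d_\tau=\mathbb E_{Q_{a_\tau}}X-\mathbb E_{Q_{\bar a_\tau}}X,
$$
$$
b=\Sigma_1^{-1}\mu_1-\Sigma_2^{-1}\mu_2,\qquad
\mathcal V=\operatorname{span}\{(\Sigma_2\Sigma_1^{-1})^n\Sigma_2b:n\ge0\}.
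$$

**Theorem 2.** *Impose $w^\top d_\tau=0$ for any $d_{\rm spu}$ or more distinct values of $\tau$.*

*(a) These constraints hold if and only if $w_{\rm spu}\perp\mathcal V$.*

*(b) For Lebesgue-almost every $(\mu_1,\Sigma_1,\mu_2,\Sigma_2)$, they hold if and only if $w_{\rm spu}=0$.*

*(c) If $\mathcal Y=\{\pm1\}$, then for all parameter values they hold if and only if $w^\top X$ is spurious-free in some decomposition of the observed laws.*

When $\mathbb E[Y\mid U]$ is linear, part (b) shows that linearly constrained least squares returns the invariant predictor. Part (c) shows that, for binary labels, the constraints reject every linear predictor that the data can prove spurious.

**Unrestricted predictors.** Now let $\mathcal Y=\{\pm1\}$, with no restriction on the mixing or on $\kappa_e$. Use the exponential loss $e^{-yf}$, whose invariant predictor is
$$
f^*=\tfrac12\log\frac{\pi(+\mid U)}{\pi(-\mid U)}.
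$$
Let $Q_e\propto\sqrt{q_{e,+}q_{e,-}}$. Over all measurable $f$ of finite risk, consider the convex program
$$
\min_f\ \sum_e\mathbb E_e\,e^{-Yf(X)}
\quad\text{subject to}\quad
\mathbb E_{Q_e}[f\mid\Delta]=\mathbb E_{Q_e}f\ \text{ for all }e. \tag{6}
$$
Write $h_e(s)=\frac12\log[\kappa_e(s\mid+)/\kappa_e(s\mid-)]$ for the spurious evidence in environment $e$.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) If $h_1(S)$ is almost surely a function of $\Delta$, then $f^*$ is the unique solution of (6).*

*(b) If it is not, and Assumption 2(i)–(ii) holds, then the observed laws have two decompositions with identical factors in (1) and different invariant predictors.*

Thus, under rich shift, either (6) succeeds for every mixing, or no method does, even one that is told all the latent densities. The condition in (a) holds with two environments when their odds ratio determines $S$, as in ColoredMNIST. Under (2), it holds for almost all parameters when $k>d_{\rm spu}$, because $\Delta$ is then an injective affine function of $S$.

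### 3.4 Comparison to earlier guarantees

**Comparison to oracle WRI.** Theorem 1 of Wong et al. assumes oracle weights and more than $d_{\rm spu}$ environments. No choice of their weights gives Theorem 2(b). Suppose that $v\neq0$ satisfies
$$
v^\top(\mu_1-\mu_2)=0,\qquad v^\top(\Sigma_1-\Sigma_2)v=0.
$$
Then $(Y,v^\top S)$ has the same conditional law given $U$ in both environments. Every predictor with $w_{\rm spu}=v$ therefore satisfies WRI for all oracle weights and all losses. Such a $v$ exists whenever $\Sigma_1-\Sigma_2$ is indefinite on $(\mu_1-\mu_2)^\perp$, which happens on a nonempty open set if $d_{\rm spu}\ge3$. Cross weights can detect these predictors because they also reweight the other spurious coordinates.

**Comparison to other objectives.** For Gaussian invariant features under covariate shift, the calibration guarantee of Wald et al. (2021) uses more than $\max(d_{\rm inv}+2,d_{\rm spu})$ environments. Chen et al. (2022) and Wang et al. (2022) need only logarithmically or constantly many, and Huh and Baidya (2022) obtain constraints that are linear in the predictor. Those three works assume that the law of $X_{\rm inv}$ given $Y$ is fixed, which invariant covariate shift generally violates. For nonlinear predictors, Rosenfeld et al. (2021) construct near-optimal solutions of the IRM objective that fail under shift.

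### 3.5 Implementation

The measures $Q_a$ can be learned without estimating a density of $X$. Let $\mathbb P$ be the pooled law of $(X,E,Y)$, and suppose that $a$ has density $r$ with respect to the law of $(E,Y)$. For a measurable $\gamma$ with $\int\gamma(x,c)\,a(dc)=0$ for all $x$, set
$$
W=r(E,Y)\,e^{\gamma(X,E,Y)},\qquad J(\gamma)=\mathbb E\,W.
$$
The objective $J$ is a convex exponential loss for predicting the cell from the input.

**Theorem 4.** *The minimum of $J$ is $Z_a$. Fix any $\gamma$ with $J(\gamma)<\infty$, and let $\varepsilon=1-Z_a/J(\gamma)$ be its relative excess risk.*

*(a) The normalized $W$-weighted law of $X$ is within total variation distance $\varepsilon$ of $Q_a$.*

*(b) Let $\Phi$ map inputs into the unit ball of a separable Hilbert space. From $n$ fresh samples form $\widehat\Phi=\sum_lW_l\Phi(X_l)/\sum_lW_l$, with $0/0=0$. Then*
$$
\mathbb E\,\big\|\widehat\Phi-\mathbb E_{Q_a}\Phi\big\|\le2\varepsilon+2\sqrt{\frac{\mathbb EW^2}{n(\mathbb EW)^2}}.
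$$

*(c) If $\mathcal Y$ is finite, $a$ is uniform on two cells $c,c'$, and $\gamma$ is optimal, then*
$$
\mathbb EW^2=\frac1{4\mathbb P(c)}+\frac1{4\mathbb P(c')}.
$$

The bias is linear in the excess risk, and part (c) requires no bound on density ratios. Part (b) controls all predictors $\langle\theta,\Phi\rangle$ with $\|\theta\|\le1$ at once, so it also applies to one trained on the same samples. The resulting algorithm has two stages and no alternation: fit the weights by minimizing $J$, then fit the predictor under linear constraints.

## 4 Related works

**Importance weighting.** Weighting for covariate shift goes back to Shimodaira (2000). Segovia-Martín et al. (2023) weight both distributions, and Wong et al. (2024) carry this idea to invariant learning. We know of no earlier construction or characterization of raw-input weights that balance the latent invariant features in this way.

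**Conditionally independent features.** The additive split of the log odds into stable and unstable terms is used by Jiang and Veitch (2022) and Eastwood et al. (2023) for adaptation. Bao et al. (2022) expose unstable features by contrasting environments, and Puli et al. (2022) remove the effect of a nuisance that is observed. Our use of $\Delta$ builds on these ideas. Methods that select among observed covariates (Fan et al., 2024; Zhang et al., 2026) allow other causal graphs, but do not address unknown mixing.

**Tools.** The map $a\mapsto Z_a$ is the classical Hellinger transform (Le Cam, 1986). Its variational formula is an instance of the correspondence between losses and divergences (Nguyen et al., 2009; Duchi et al., 2018). Bravo-Hermsdorff et al. (2023) cancel factors in products of densities to identify unseen interventions. Our proof of Theorem 1 combines measure-preserving changes of latent variables, familiar from nonlinear ICA (Hyvärinen and Pajunen, 1999), with a deconvolution argument in the manner of Wiener (1932).

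## 5 Discussion

**Limitations of cross weighting.** Our weights use the conditional independence of $U$ and $S$ in (1), which oracle weights do not need. They also need overlap between cells, and $Z_a$ can be very small for high-dimensional inputs or nearly noiseless labels. Theorem 2 is a population statement, and its linear system can be badly conditioned when $d_{\rm spu}$ is large.

**Limitations of the analysis.** Theorem 1 concerns weights that are chosen before the predictor and are valid under every measurable mixing. It does not cover weights that depend on the predictor or exploit a known form of mixing. Theorem 4 treats the constraints with $\psi=1$, and we give no finite-sample rate for (6). We report no experiments.

## 6 Conclusion

Correcting for invariant covariate shift does not require knowing the invariant features. Tables with equal margins induce equal distributions of those features, and under rich shift the resulting contrasts generate all bounded oracle-free weightings. They turn WRI into two successive convex problems, and in the linear model they succeed with two generic environments.

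## Appendix A: Proofs

### A.1 Proof of Proposition 1

Since $(U,S)$ and $X$ determine each other, we may compute in latent coordinates, where
$$
q_{e,y}(u,s)=p_e(u)\,\pi(y\mid u)\,\kappa_e(s\mid y)/P_e(y).
$$
Let $a_E,a_Y$ be the margins of $a$. Integrating the logarithm against $a$ gives
$$
q^a(u,s)\ \propto\ \Big[\prod_ep_e(u)^{a_E(e)}\,\exp\!\int\log\pi(y\mid u)\,a_Y(dy)\Big]\cdot\Big[\exp\!\int\log\kappa_e(s\mid y)\,da\Big]. \tag{A.1}
$$
The integrals are finite by positivity, continuity and compact support. Jensen's inequality gives $q^a\le\int q_c\,a(dc)$, so $0<Z_a\le1$.

Thus $Q_a$ is a product measure whose first factor depends only on $a_E$ and $a_Y$. In $\Delta_{e,y}$ every factor involving $u$ cancels, so $\Delta$ is a function of $S$. Both terms of (4) therefore have $U$-marginal equal to $\mathbb E_{Q_a}[\psi(\Delta)]$ times the common law of $U$. ∎

### A.2 Two lemmas

**Lemma 1.** *Let $\mathcal Y$ be finite, and let Assumptions 1 and 2(ii) hold.*

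*(a) If $D$ is oracle-free, then $\chi=dD/dP_0$ is almost surely a function of $T$.*

*(b) Let $g$ be a real measurable function. Suppose $g(U')=g(U)$ almost surely for every decomposition $(U',S')$ with the same factors in (1). Then $g(U)$ is almost surely a function of $T$.*

*Proof.* We work under $P_0$ and use a standard fact. If $X$ has an atomless conditional law given a statistic $R$, then there is a uniform variable $\xi=\xi(X)$, independent of $R$, such that $(R,\xi)$ determines $X$ almost surely. To construct $\xi$, encode $X$ injectively as a real number and apply its conditional distribution function.

Taking $R=T$, write $X=\Gamma(T,\xi)$. If $\xi'=\xi'(X)$ is any uniform variable independent of $T$, then $X'=\Gamma(T,\xi')$ satisfies $T(X')=T$ and $\xi(X')=\xi'$. By (5), passing to another cell changes the law of $T$ but not the conditional law of $X$ given $T$. Hence $X'$ and $X$ have the same law in every cell.

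For (b), take $\xi'=\xi+\theta \bmod 1$. Then $X'$ determines $X$, so $(U(X'),S(X'))$ is a decomposition with the same factors. The hypothesis gives $g(U(X'))=g(U(X))$ almost surely for each $\theta$. By Fubini's theorem, $g(U)=\int_0^1g(U(\Gamma(T,\theta)))\,d\theta$ almost surely.

For (a), let $\bar\chi(T)$ be a conditional median of $\chi$. It is integrable, since $|\bar\chi|\le2\,\mathbb E_0[\,|\chi|\mid T]$. Put $V=1$ where $\chi>\bar\chi$ and $V=-1$ where $\chi<\bar\chi$. Split ties by a $T$-measurable threshold on $\xi$, so that $V$ is a fair sign independent of $T$.

The law of $X$ given $(T,V)$ is still atomless. Choose a uniform $\xi'$, independent of $(T,V)$, such that $(T,V,\xi')$ determines $X$. In every cell, $V$ is a fair sign independent of $X'=\Gamma(T,\xi')$. Therefore $\big((U(X'),V),\,S(X')\big)$ is a decomposition in which $V$ is an invariant feature. Since $D$ is oracle-free,
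$$
0=\mathbb E_0[V\chi]=\mathbb E_0[V(\chi-\bar\chi)]=\mathbb E_0|\chi-\bar\chi|.\qquad∎
$$

**Lemma 2.** *Assumption 2(iii) holds under (2), and also whenever $B(S)$ is a function of $\Delta$. Parts (i) and (ii) hold if $U\sim\mathcal N(\bar u_e,I)$ has dimension greater than $k$, the binary label is logistic in $w_*^\top U$, and the vectors $w_*,\bar u_2-\bar u_1,\dots,\bar u_k-\bar u_1$ are linearly independent.*

*Proof.* By (5) and the independence of $U$ and $S$ under $P_0$,
$$
1=\mathbb E_0\,e^{\langle t_c,M\rangle+\Delta_c}=\mathbb E_0\,e^{\langle t_c,A\rangle}\cdot\mathbb E_0\,e^{\langle t_c,B\rangle+\Delta_c}. \tag{A.2}
$$
So $\Lambda_\delta(t_c)<\infty$ for almost every $\delta$. If $B$ is a function of $\Delta$, then $\Lambda_\delta$ is the exponential of a linear function, and (iii) follows.

Under (2), $\Delta$ is affine in $S$ and $B$ is quadratic in $S$. Given $\Delta=\delta$, the vector $S$ is thus an affine function of a standard Gaussian vector $N$, and
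$$
\langle\zeta,B\rangle=\tfrac12N^\top H(\zeta)N+l(\zeta)^\top N+l_0(\zeta),
$$
where $H$ is symmetric and $H,l,l_0$ are linear in $\zeta$ with real coefficients. For real $t$, $\Lambda_\delta(t)$ is finite exactly when $I-H(t)\succ0$. This holds at each $t_c$, so $I-H(t)\succeq\epsilon I$ on a bounded neighborhood $\mathcal O$ of $\mathcal K$, for some $\epsilon>0$. For $\operatorname{Re}\zeta\in\mathcal O$,
$$
\Lambda_\delta(\zeta)=\det(I-H)^{-1/2}\exp\big(\tfrac12\,l^\top(I-H)^{-1}l+l_0\big).
$$
The Hermitian part of $I-H(\zeta)$ is $I-H(\operatorname{Re}\zeta)$, so the inverse has norm at most $1/\epsilon$. The determinant grows at most polynomially. This proves (iii).

In the Gaussian-logistic model, $m=k$ and $A$ is a surjective affine function of $U$, which gives (i). The component of $U$ orthogonal to the $k$ listed vectors is a nondegenerate Gaussian, independent of $T$ under $P_0$. This gives (ii). ∎

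### A.3 Proof of Theorem 1

Oracle-free contrasts form a linear space that is closed in total variation, so Proposition 1 gives one direction. For the other, let $D$ be bounded and oracle-free. By the Hahn–Banach theorem in $L^1(P_0)$, it suffices to prove $\int F\,dD=0$ for every cross-invariant $F$ with $|F|\le1$.

**Step 1: the contrast solves a convolution equation.** By Lemma 1(a), $dD/dP_0=\chi(M,\Delta)$. By boundedness and (5), after rescaling $D$ we may choose a version that satisfies
$$
|\chi(z,\delta)|\le\Omega(z,\delta):=\sum_ce^{\langle t_c,z\rangle+\delta_c}
$$
everywhere. The $U$-marginal of $D$ vanishes, so $\mathbb E_0[\chi(A+B,\Delta)\mid U]=0$. Since $U$ is independent of $(B,\Delta)$, Assumption 2(i) gives
$$
\mathbb E_0\,\chi(z+B,\Delta)=0\quad\text{for Lebesgue-almost every }z. \tag{A.3}
$$

**Step 2: cross-invariance gives a convolution identity.** Define measures on $\mathbb R^m$ by
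$$
\nu_\delta=P_0(B\in\cdot\mid\Delta=\delta),\qquad
\rho_\delta=\mathbb E_0[F\,\mathbf 1\{M\in\cdot\}\mid\Delta=\delta].
$$
By (A.2), for almost every $\delta$ their Laplace transforms $\Lambda_\delta$ and $\widehat\rho_\delta$ converge absolutely and are continuous on $\mathcal K$.

Each $t\in\mathcal K$ equals $\sum_ca_ct_c$ for some table $a$. By (5), $dQ_a/dP_0$ is $e^{\langle t,M\rangle}$ times a positive function of $\Delta$. Hence
$$
\mathbb E_{Q_a}[F\mid\Delta=\delta]=\frac{\widehat\rho_\delta(t)}{\mathbb E_0[e^{\langle t,A\rangle}]\,\Lambda_\delta(t)}.
$$
By cross-invariance, the left side is almost surely constant in $\delta$. Apply this to a countable dense set of $t$ and use continuity. For all $\delta,\delta'$ in one set of full measure, we obtain $\widehat\rho_\delta\Lambda_{\delta'}=\widehat\rho_{\delta'}\Lambda_\delta$ on $\mathcal K$. Since $\mathcal K$ has nonempty interior, uniqueness of Laplace transforms yields
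$$
\rho_\delta*\nu_{\delta'}=\rho_{\delta'}*\nu_\delta. \tag{A.4}
$$
Fix $\delta'$ in this set for which Assumption 2(iii) holds.

**Step 3: combining the two identities.** Let
$$
G(z)=\mathbb E_0[F\,\chi(z+M,\Delta)].
$$
Then $G(0)=\int F\,dD$, and (A.2) gives $|G(z)|\le\sum_ce^{\langle t_c,z\rangle}$. By (A.4) and then (A.3),
$$
\int G(z+v)\,\nu_{\delta'}(dv)=\int\mathbb E_0[\chi(z+v+B,\Delta)]\,\rho_{\delta'}(dv)=0 \tag{A.5}
$$
for almost every $z$. The bound $|\chi|\le\Omega$, together with (A.2), justifies Fubini's theorem on both sides.

**Step 4: deconvolution.** Shrink $\mathcal O$ to a bounded open convex neighborhood of $\mathcal K$. Let $\phi(z)=e^{-|z|^2/(2\sigma^2)}$ with $\sigma^2>2C$. Its Laplace transform satisfies $|\widehat\phi(t+i\omega)|\propto e^{\sigma^2(|t|^2-|\omega|^2)/2}$. By Assumption 2(iii), the ratio $\widehat\phi/\Lambda_{\delta'}$ is holomorphic on $\mathcal O+i\mathbb R^m$ and has Gaussian decay in $\omega$, uniformly in $t$. By Cauchy's theorem,
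$$
\Psi(z)=(2\pi)^{-m}\int e^{-\langle t+i\omega,z\rangle}\,\frac{\widehat\phi(t+i\omega)}{\Lambda_{\delta'}(t+i\omega)}\,d\omega
$$
does not depend on $t\in\mathcal O$. Therefore $|\Psi(z)|\le C'e^{-\langle t,z\rangle}$ for every such $t$. Choosing $t=t_c+\epsilon z/|z|$ with small $\epsilon>0$ shows that $|\Psi(z)|e^{\langle t_c,z\rangle}$ is integrable for each $c$. Fourier inversion at $t=0$ gives $\Psi*\nu_{\delta'}=\phi$.

Integrating translates of (A.5) against $\Psi$ now gives $\int G(z+v)\phi(v)\,dv=0$ for every $z$. Equivalently,
$$
\int G(v)\,\phi(v)\,e^{\langle z,v\rangle/\sigma^2}\,dv=0\quad\text{for every }z.
$$
By uniqueness of Laplace transforms, $G=0$ almost everywhere.

**Step 5: evaluation at zero.** The variable $A$ has a density and is independent of $(B,\Delta)$. Hence the measures $\rho_\delta$ have a jointly measurable Lebesgue density $\varrho(v,\delta)$, and
$$
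G(z)=\iint\chi(v,\delta)\,\varrho(v-z,\delta)\,dv\,P_0(\Delta\in d\delta).
$$
By (A.2), $\varrho$ is integrable with weight $\Omega$. Translation in $v$ is continuous in this weighted $L^1$ space, because $\Omega$ is a finite sum of exponentials. Since $|\chi|\le\Omega$, the function $G$ is continuous. Thus $G(0)=0$. ∎

### A.4 Proof of Theorem 2

Write $b_e=\Sigma_e^{-1}\mu_e$ and $\Pi_\tau=\tau\Sigma_1^{-1}+(1-\tau)\Sigma_2^{-1}$, and let $\bar y_e$ be the mean of $\lambda_e$.

The first factor of (A.1) is at most a constant times $p_1+p_2$. So $U$ has a finite mean, and this mean is the same under $Q_{a_\tau}$ and $Q_{\bar a_\tau}$. For either table $a$, the second factor is proportional to a Gaussian density with precision $\Pi_\tau$ and mean $\Pi_\tau^{-1}\int y\,b_e\,da$. Direct expansion gives
$$
\int y\,b_e\,d(a_\tau-\bar a_\tau)=\tau(1-\tau)(\bar y_1-\bar y_2)\,b.
$$
Therefore $w^\top d_\tau=0$ if and only if $w_{\rm spu}^\top\Pi_\tau^{-1}b=0$.

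**(a)** A change of coordinates $S\mapsto LS$ multiplies both $\mathcal V$ and $\Pi_\tau^{-1}b$ by $L$, so we may assume $\Sigma_2=I$. Let $b^{(1)},\dots,b^{(n)}$ be the nonzero components of $b$ in the eigenspaces of $\Sigma_1^{-1}$, with distinct eigenvalues $\omega_1,\dots,\omega_n>0$. Then $n\le d_{\rm spu}$, and the Vandermonde determinant shows that these components form a basis of $\mathcal V$. Moreover,
$$
\tau\,\Pi_\tau^{-1}b=\sum_{j=1}^n\frac{b^{(j)}}{(1/\tau-1)+\omega_j}.
$$
For any $n$ distinct values of $\tau$, the coefficients form a nonsingular Cauchy matrix. The vectors $\Pi_\tau^{-1}b$ therefore span $\mathcal V$.

**(b)** The determinant of the first $d_{\rm spu}$ vectors defining $\mathcal V$ is a rational function of the parameters. It is nonzero when $\Sigma_2=I$, $\Sigma_1$ is diagonal with distinct entries, and $b=(1,\dots,1)^\top$. Hence it is nonzero almost everywhere, and there $\mathcal V=\mathbb R^{d_{\rm spu}}$.

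**(c)** If $w^\top X$ is spurious-free in some decomposition, then Proposition 1 gives the constraints.

For the converse, again take $\Sigma_2=I$, and split $S=(S_\parallel,S_\perp)$ along $\mathcal V\oplus\mathcal V^\perp$. Both covariance matrices preserve this splitting, so the two parts are independent given $(E,Y)$. Since $b\in\mathcal V$, the vectors $b_1$ and $b_2$ have the same projection $b_\perp$ onto $\mathcal V^\perp$. As $y^2=1$, the density of $S_\perp$ in cell $(e,y)$ has the form $g_e(s_\perp)\exp(y\,b_\perp^\top s_\perp)$. Consequently
$$
P_e(y\mid u,s_\perp)\ \propto\ \pi(y\mid u)\exp(y\,b_\perp^\top s_\perp),
$$
which does not depend on $e$. So $((U,S_\perp),S_\parallel)$ is a decomposition. By (a), every predictor satisfying the constraints is spurious-free in it. ∎

### A.5 Proof of Theorem 3

**(a)** Half the log odds of the label in environment $e$ equals $f^*+h_e$. Factoring out the geometric mean of the two class densities gives
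$$
\mathcal R^e(f)=C_e\,\mathbb E_{Q_e}\cosh(f-f^*-h_e) \tag{A.6}
$$
for a constant $C_e>0$. The zero predictor has finite risk, so $f^*+h_e\in L^1(Q_e)$. It follows that every predictor of finite risk lies in $L^1(Q_e)$. For any constant $t$,
$$
\mathcal R^e(f^*+t)=2\cosh(t)\,\mathbb E_e\sqrt{\pi(+\mid U)\,\pi(-\mid U)}=\cosh(t)\,\mathcal R^e(f^*). \tag{A.7}
$$
In particular $f^*$ has finite risk, and it is feasible by Proposition 1.

Let $f$ be feasible. Then $\mathbb E_{Q_e}[f-f^*\mid\Delta]$ is a constant $t_e$. Each $h_e-h_1$ is an affine function of $\Delta$, so the hypothesis makes every $h_e$ a function of $\Delta$. Conditional Jensen's inequality in (A.6), followed by (A.7), gives
$$
\mathcal R^e(f)\ge C_e\,\mathbb E_{Q_e}\cosh(t_e-h_e)=\mathcal R^e(f^*+t_e)\ge\mathcal R^e(f^*).
$$
By strict convexity, equality throughout forces $f-f^*=t_e=0$ almost surely. Summing over $e$ proves (a).

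**(b)** We prove the contrapositive. Suppose all decompositions with the given factors have the same invariant predictor. By Lemma 1(b), $f^*$ is a function of $T$. By (5), so is $f^*+h_1$. Hence, for some measurable $H$,
$$
h_1(S)=H\big(A(U)+B(S),\Delta\big)\quad\text{almost surely}.
$$
By independence under $P_0$ and Assumption 2(i), for almost every $s$ we have $H(z,\Delta(s))=h_1(s)$ for Lebesgue-almost every $z$. Therefore $h_1(S)=\int_{[0,1]^m}H(z,\Delta)\,dz$ is a function of $\Delta$. ∎

### A.6 Proof of Theorem 4

The unnormalized $W$-weighted law of $X$ has total mass $J(\gamma)$. By Jensen's inequality, its density satisfies
$$
\int e^{\gamma(x,c)}q_c(x)\,a(dc)\ \ge\ \exp\int\big(\gamma(x,c)+\log q_c(x)\big)\,a(dc)=q^a(x).
$$
Equality holds exactly when $\gamma(x,c)=\log(q^a(x)/q_c(x))$ for $a$-almost every $c$. This choice is admissible, so $\min J=Z_a$.

**(a)** The pointwise inequality shows that the normalized weighted law equals $(1-\varepsilon)Q_a+\varepsilon R$ for some probability measure $R$.

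**(b)** Rescale $W$ so that $\mathbb EW=1$, and put $\Phi_W=\mathbb E[W\Phi(X)]$. By (a), $\|\Phi_W-\mathbb E_{Q_a}\Phi\|\le2\varepsilon$. With bars denoting sample means,
$$
\widehat\Phi-\Phi_W=(\overline{W\Phi}-\Phi_W)+(1-\overline W)\,\widehat\Phi.
$$
Since $\|\Phi\|\le1$ and $\|\widehat\Phi\|\le1$, each term has expected squared norm at most $\mathbb EW^2/n$. The triangle and Cauchy–Schwarz inequalities give the bound.

**(c)** In cell $c$, the optimal weight is $W=\sqrt{q_{c'}/q_c}\,/\,(2\mathbb P(c))$. This cell contributes $\int q_{c'}/(4\mathbb P(c))=1/(4\mathbb P(c))$ to $\mathbb EW^2$. Cell $c'$ is symmetric, and $W=0$ in all other cells. ∎
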